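# On Prescribed Paths, Even the Best Priority List Can Be Polynomially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In competitive packet routing, conflicts between packets are often resolved by a global priority list. We study how much is lost by this rule itself, when nobody acts selfishly. There are $k$ packets on prescribed simple paths of at most $D$ edges, in a network with unit capacities and unit transit times. A central authority that knows the instance chooses both the list and all release times. For every $\varepsilon>0$ and all large $k$, we construct an acyclic instance with $k\le D\le k^7$ on which every such choice has average arrival time at least $k^{1/2-\varepsilon}D$. By the theorem of Leighton, Maggs and Rao, the same packets can be delivered in $O(D)$ steps, and edge-dependent lists achieve this. If the paths may be cut into an average of $k^\beta$ separately ranked segments, with $0\le\beta<1$, we obtain the lower bound $k^{(1-\beta)/2-\varepsilon}D$. For $\beta>1$ and $k\le D\le k^{O(1)}$, time $O(D)$ is always attainable. The lower bounds require the paths to be prescribed.

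**Keywords and phrases** Packet Routing, Priority Policy, Release Times, Congestion and Dilation, Lower Bounds

## 1 Introduction

A routing protocol has to select a path for every packet and to decide which packet goes first at a contested edge. Suppose that the paths have been selected. Let the *congestion* $C$ be the largest number of paths through an edge, and let the *dilation* $D$ be the length of a longest path. Leighton, Maggs and Rao [7] proved that the conflicts can always be resolved so that all packets arrive within $O(C+D)$ steps. Their schedule may treat a packet differently at every edge.

A *global priority list* is a much simpler instrument. The packets are ranked once, and every edge forwards the best-ranked packet that is waiting for it. This rule underlies the competitive packet routing games of Harks et al. [3] and the oligopolistic games of Peis, Tauer, Timmermans and Vargas Koch [11], in which the players also choose release times. The latter authors have in mind a city that grants priority to some vehicle fleets over others, and they ask how well such a system performs.

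They compare equilibria with a social optimum that must itself obey the list. This measures the cost of selfishness, but not the cost of using a list in the first place. One may hope that this second cost is small when the list is well chosen, since release times can spread the traffic thinly over time. We show that, on prescribed paths, it can be polynomially large.

### Contributions

Our main result is Theorem 13. For every $\varepsilon>0$ and all large $k$, it gives an instance with $k$ packets and $k\le D\le k^7$ on which **every** global priority list, with **every** choice of release times, has average arrival time at least
$$k^{1/2-\varepsilon}D .$$
The network is acyclic and has unit capacities and unit transit times. Hence the $O(C+D)$ theorem cannot be implemented by a global list and release times, even up to polylogarithmic factors. The best global list can also be polynomially worse than the best edge-dependent lists.

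We also determine, up to a factor $k^{o(1)}$, how often packets must be re-ranked to close this gap when $k\le D\le k^{O(1)}$. For every $\delta>0$, allowing $k^{1-\delta}$ separately ranked segments per packet can still leave a polynomial gap. In contrast, $k^{1+\delta}$ segments always give makespan $O(D)$. This upper bound is a short application of known techniques and is proved in Section 3.

In Section 4, we build a gadget in which one slow packet collects a block of faster ones, and this block holds back packets that are faster still. In Section 5, we combine random gadgets on growing time scales. They create long delays however priorities and starting times are correlated. In Section 6, we repeat this experiment often enough to defeat all lists at once.

Two limitations should be noted. First, the paths are prescribed, as in [7], whereas the players in [11] choose their own. We prove no lower bound for free route choice. Second, we do not know whether the exponent $1/2$ is optimal. The only general upper bound that we have for a global list is the trivial one, $CD\le kD$.

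### Related Work

Hoefer et al. [4] introduce routing games over time under several forwarding policies, and Kulkarni and Mirrokni [5] bound the price of anarchy of such games. Harks et al. [3] analyze equilibria for global and for edge-dependent lists. They also show that computing an optimal list is APX-hard.

Fixed ranks work well on structured paths. Random ranks route in $O(C+L+\log k)$ steps on bounded-degree leveled networks of depth $L$ [6]. On shortest paths, every greedy rule needs at most $D+k-1$ steps [8], and random ranks that grow along the path need $O(C+D+\log k)$ steps [9].

For arbitrary paths, Leighton, Maggs and Rao [7] give bad instances for several on-line rules, including random ranks. Cidon, Kutten, Mansour and Peleg [2] show that several natural greedy rules can take $\Omega(D\sqrt k+k)$ steps. These are the results closest to ours, and the device of letting one packet delay another repeatedly by means of detours comes from such examples. There the instance is built against a given rule. Here the list and the release times are chosen after the instance is known.

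Mittal et al. [10] show by a small example that static priorities cannot reproduce every schedule exactly. Busch et al. [1] prove lower bounds for direct routing, where release times are free but waiting is forbidden. Our packets may wait in unbounded buffers. A random instance, combined with a union bound over all schedules, was used by Rothvoß [12] for a constant-factor lower bound on unrestricted schedules.

## 2 Preliminaries

### The Model

An instance consists of a directed graph and $k$ packets, each with a prescribed simple path. Time is discrete. At most one packet enters an edge in each step, and it reaches the head of the edge one step later. Every packet has a release time in $\mathbb N_{\ge0}$ and cannot start earlier. After its release, a packet waits only if another packet enters its next edge.

A *global list* is a linear order $\succ$ on the packets, where $p\succ q$ means that $p$ goes first. *Local lists* specify such an order separately for each edge. The following notion interpolates between the two.

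▶ **Definition 1.** A *$B$-ranking* cuts the paths into at most $Bk$ subpaths in total, called *segments*, and orders all segments linearly. A conflict at an edge is resolved by the order of the segments that contain this edge.

A $1$-ranking is a global list, and local lists are $D$-rankings. In [11], the list on the players and the order of each player's own packets together form a global list. Our lower bound therefore does not depend on who owns the packets.

▶ **Example 2.** Let packets $z\succ p$ both use the edges $e_0,e_1,e_2,\dots$. Suppose that $z$ needs three steps from the tail of one of these edges to the tail of the next, while $p$ needs two. If $p$ enters $e_0$ exactly $x$ steps after $z$, then it catches up at $e_x$. From there on it waits one step at every shared edge. Thus $z$ catches $p$ without any precise timing, but it slows $p$ down only by a constant factor.

## 3 Existence of efficient rankings

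We use the theorem of [7] in the following form. Packets on simple paths with congestion $C$ and dilation $D$ admit a schedule of makespan $O(C+D)$ in which at most one packet enters each edge per step.

▶ **Proposition 3.** *Every instance has local lists that, with release times zero, give makespan $O(C+D)$.*

**Proof.** Take such a schedule, and order the packets on each edge by their scheduled entry times. We show by induction on the scheduled time $\theta$ that no packet enters an edge later than scheduled. A packet scheduled on $e$ at time $\theta$ has reached $e$ by time $\theta$. All packets ranked above it on $e$ have entered $e$ before $\theta$. Hence it enters $e$ by time $\theta$. ◀

The next statement follows from the random delay technique of [7].

▶ **Proposition 4.** *Fix $a\ge1$ and $\delta>0$. Every instance with $2\le k\le D\le k^a$ has a $\lceil k^{1+\delta}\rceil$-ranking that, with release times zero, gives makespan $O(D)$.*

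**Proof.** Let $B=\lceil k^{1+\delta}\rceil$. If $B\ge D$, use Proposition 3. Otherwise, cut each path into at most $B$ segments of at most $\lceil D/B\rceil$ edges. Each packet $p$ draws $o_p$ independently and uniformly from $\{0,\dots,B-1\}$. Its $x$-th segment is put in class $o_p+x\le 2B$.

The probability that $c$ segments of a given class contain a given edge is at most $(k/B)^c\le k^{-\delta c}$. There are at most $2BkD\le 2k^{2a+1}$ pairs of a class and a used edge. For an integer $c>(2a+2)/\delta$, some outcome therefore has fewer than $c$ segments for every pair.

Rank the segments by increasing class. Once all earlier classes are finished, the next class finishes within $c\lceil D/B\rceil$ steps. The makespan is at most $2Bc\lceil D/B\rceil\le4cD$. ◀

## 4 Delays in a single gadget

Fix integers $m\ge3$ and $h\ge1$ with $3m^{h-1}\le k$. Put $b_0=1$ and $b_j=m^{j-1}$ for $1\le j\le h$, and let $\ell$ be a multiple of $b_h$.

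The gadget $\Gamma(h,\ell)$ has vertex-disjoint *spine edges* $e_0,\dots,e_\ell$. It is used by at most $k$ packets, each of which has a *level* $j\in\{0,\dots,h\}$. A packet of level $j$ uses the spine edges $e_0,e_{b_j},e_{2b_j},\dots$. Consecutive ones are joined by a connector for this level, which consists of one edge if $j\ge1$ and of two edges if $j=0$. Packets of level $0$ are called *clocks*.

A packet of level $h$ may leave the gadget after any of its spine edges. All other packets leave after $e_\ell$. No packet ever waits on a connector. We write $t_p$ for the time at which $p$ reaches the tail of $e_0$.

A packet at the tail of $e_\nu$ at time $\theta$ has *phase* $\theta-3\nu$. The phase at which it enters $e_\nu$ is its *slot* on $e_\nu$. A packet of level $j$ with slot $x$ reaches its next spine edge with phase $x-s_j$, where
$$s_0=0,\qquad s_j=3b_j-2\quad(j\ge1).$$
Thus $1=s_1<\dots<s_h<k$.

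The run of the gadget can be computed in elementary steps. Initially, each packet $p$ has phase $t_p$. We process $e_0,e_1,\dots$ in this order, and on each edge we process its packets by decreasing priority. As long as the phase of $p$ is a slot already taken by some packet $q$, we say that $p$ *waits for* $q$, and we raise its phase by one. Then $p$ takes its slot. When the edge is finished, each of its packets that continues has its phase lowered by $s_j$, where $j$ is its level. Two packets are *in contact* when one waits for the other.

The first three statements hold for arbitrary rankings. For a nonempty set $X$ of packets, let $n_X(y)$ be the number of members whose current phase is at least $y$. Define
$$M(X)=\max\{y+n_X(y): n_X(y)\ge1\}.$$

▶ **Lemma 5.** *All phases in $X$ are smaller than $M(X)$. Adding a packet that has the same phase as a member raises $M(X)$ by at most one. An elementary step does not raise $M(X)$, unless a member waits for a non-member.*

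**Proof.** The first two claims are immediate, and lowering a phase does not raise $M(X)$. Suppose that a member waits for another member at phase $y$. Only $n_X(y+1)$ grows, and it grows by one. Before the step, $n_X(y)\ge n_X(y+1)+2$. So the new value of $y+1+n_X(y+1)$ is at most the old value of $y+n_X(y)$. ◀

▶ **Corollary 6.** *Start with $X=\{p\}$, and add every packet at the moment of its first contact with a member. From then on, its phase is smaller than $t_p+k$. The same bound holds for $p$.*

**Proof.** By Lemma 5, $M(X)\le t_p+|X|$ holds throughout. ◀

▶ **Lemma 7.** *A packet $p$ leaves the gadget by time $t_p+3\ell+k$. Its slots are the same as in the run that contains only the packets $q$ with $|t_q-t_p|\le3\ell+2k$.*

The proof is in Appendix A.

For the rest of this section we fix a global list. Let $v_j=s_j/b_j$, so that $0=v_0<1=v_1<\dots<v_h<3$. For a packet $p$ of level $j$, put
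$$f_p(\nu)=t_p-v_j\nu .$$
The phase of $p$ at one of its edges $e_\nu$ equals $f_p(\nu)$ plus the time it has waited so far.

▶ **Definition 8.** The input of the gadget is *generic* if

- (G1) $|t_p-t_q|>20k^2$ for all $p\ne q$, and
- (G2) there is no real $\nu$ for which the values $f_p(\nu)$ of three packets lie in an interval of length $20k^2$.

The *encounter* of $p$ and $q$ is the interval $\{\nu\ge0:|f_p(\nu)-f_q(\nu)|\le10k^2\}$, provided that it is nonempty.

For a generic input, no encounter contains $0$, and packets of equal level have no encounter. The encounters of any one packet are pairwise disjoint. The run then follows a simple rule.

▶ **Lemma 9.** *Let the input be generic. Give every clock $z$ a* wave *$W_z$, initially $\{z\}$, and call all other packets* free. *Go through the encounters from left to right. When a free packet $g$ of level $j$ encounters a clock $z$, let $g$ join $W_z$, and cease to be free, if and only if $W_z$ contains at least $s_j$ packets of higher priority than $g$.*

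*If $g$ joins $W_z$, then all its slots after this encounter lie in $[t_z,t_z+k)$.*

**Proof.** We may extend the spine indefinitely, so that packets of level below $h$ never leave. Statements on phases refer to packets that are still in the gadget. A packet that is to join a wave counts as free until it first waits for a member of that wave.

Call free packets and waves *objects*. The *leader* of an object is the packet itself or the clock, respectively. We analyze the run under the following assumption.

(∗) Packets of different objects are in contact only within an encounter of their leaders.

We will see that, as long as (∗) holds, a free packet waits fewer than $k$ steps per encounter, and the members of $W_z$ have phases in $[t_z,t_z+k)$. Every phase on $e_\nu$ then lies in $[f_p(\nu),f_p(\nu)+k^2]$, where $p$ is the leader. Hence there is no first violation of (∗).

*Two free packets.* Let their levels be $i<j$. Between consecutive shared edges, the packet of level $j$ needs two steps and the other needs at least $2b_j/b_i\ge6$. After one contact the former is ahead for good. So at most one waiting step occurs.

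*The state of a wave.* Write a wave as $W=\{u_0\succ u_1\succ\cdots\}$. The joining rule implies that $u_0$ is the clock $z$, and that $a\ge s_j$ whenever $u_a$ has level $j$. Consequently,

(1) for $j\ge1$, every $u_a$ with $a<s_j$ has level below $j$, and so it uses every spine edge of level $j$.

We call $W$ *settled at $y$* if $z$ has phase $y$, all members have phase at least $y$, and
$$M(\{u_0,\dots,u_a\})\le y+a+1\qquad\text{for all } a<\min\{|W|,s_h\}.$$
Initially, $W$ is settled at $t_z$.

Suppose that $W$ is settled at $y\ge t_z$ when an encounter with a free packet $g$ begins. We show that the wave is settled again when the encounter ends. Between encounters, Lemma 5 and Step 2 below, with $g$ absent, show that it stays settled. Every member other than $z$ joins by waiting for an earlier member, so Corollary 6 keeps all phases in $W$ below $t_z+k$. In particular, $g$ has no contact with $W$ during the first $k\ge b_h$ edges of the encounter.

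*Step 1: the leading members do not fall behind.* Let $a<s_h$. The only outside packet for which one of $u_0,\dots,u_a$ can wait is $g$. If this happens, then $g\succ u_a$, and $g$ in turn waits only for packets among $u_0,\dots,u_a$. By Lemma 5, every slot of $u_a$ is at most $y+a+1$.

Thus the slot $z(\nu)$ of the clock on $e_\nu$ is $y$ or $y+1$. Every other packet loses at least one unit of phase on a connector. Hence

(2) for $1\le a<s_h$, the packet $u_a$ reaches each of its edges with phase at most $y+a$.

*Step 2: no member passes the clock.* We prove by induction on $\nu$ that all members other than $z$ that use $e_\nu$ have slots greater than $z(\nu)$. On the first edge of a member in the encounter, this holds because $W$ is settled and $g$ is still far away.

Let $e_\nu$ and $e_{\nu'}$ be consecutive edges of a member $u$ of level $j\ge1$. We claim that

(3) the slots $z(\nu),\dots,z(\nu)+s_j-1$ of $e_\nu$ are all taken by packets of higher priority than $u$.

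Suppose that the slot $x=z(\nu)+a$ is not, where $1\le a<s_j$. By (1) and (2), the packets $u_0,\dots,u_a$ reach $e_\nu$ with phase at most $x$. They outrank $u$, so none of them takes the slot $x$ or waits at it. By induction, these $a+1$ packets occupy the $a$ slots in $[z(\nu),x)$, which is impossible.

By (3), the packet $u$ has a slot of at least $z(\nu)+s_j$, and it reaches $e_{\nu'}$ with phase at least $z(\nu)$. This suffices if $z(\nu')=z(\nu)$. It also suffices if the clock waits on $e_{\nu'}$ itself, since then both $y$ and $y+1$ are taken there by packets that outrank $u$.

In the remaining case, the clock waits for $g$ on an edge $e_\mu$ with $\nu<\mu<\nu'$. Then $g\succ z$, so $g$ does not wait in this encounter. Since $b_j$ does not divide $\mu$, the level $i$ of $g$ is below $j$. Therefore $g$ uses $e_\nu$, where its slot is $y+v_i(\mu-\nu)\in(y,y+s_j)$.

Now the $s_j+1$ packets $g,u_0,\dots,u_{s_j-1}$ reach $e_\nu$ with phases below $y+s_j$, and they have slots of at least $y$. The same count shows that the slot $y+s_j$ is also taken by a packet that outranks $u$. Hence $u$ reaches $e_{\nu'}$ with phase at least $y+1=z(\nu')$, as required.

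*Step 3: the fate of $g$.* Let $j$ be the level of $g$, and let $c$ be the number of members that outrank $g$. These members are not affected by $g$. By (1), Step 2 and the bound on $M$, the first $\min\{c,s_j\}$ of them fill the slots $y,\dots,y+\min\{c,s_j\}-1$ on every edge of $g$.

Suppose that $c<s_j$. Then $g$ waits only if it arrives with a phase in $[y,y+c)$. In that case it takes the slot $y+c$, and its next phase is $y+c-s_j<y$. So $g$ waits fewer than $k$ steps. Once $f_g(\nu)<t_z-k^2$, it has passed the wave or left the gadget, and more than $k$ edges of the encounter remain.

Among these edges is an edge $e_\nu$ with $b_h\mid\nu$, which all members use. By (2) and Step 2, each $u_a$ with $a<s_h$ takes the slot $z(\nu)+a$ there. By (3), all members continue with phase at least $z(\nu)$. Thus $W$ is settled at $z(\nu)$.

Suppose that $c\ge s_j$. Then the clock keeps the phase $y$. The packet $g$ never gets a slot in $[y,y+s_j)$, so its phase stays at least $y$. Unless it leaves the gadget, it must therefore wait for a member before the encounter ends.

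If $c\ge s_h$, the first $s_h$ members are unchanged. Otherwise, consider a set $\{u_0,\dots,u_a\}$ with $c-1\le a<s_h$, and add $g$ at its first contact with this set. Members of the enlarged set wait only for each other. By Lemma 5, its value of $M$ stays at most $y+a+2$. These are the required bounds for $W\cup\{g\}$, which is thus settled at $y$. ◀

For sets of packets, we write $U\succ U'$ if every member of $U$ outranks every member of $U'$.

▶ **Corollary 10.** *Let the input be generic, let $w\ge10k^2$, and let $z$ be a clock. Let $U_1,\dots,U_h$ be sets of packets of levels $1,\dots,h$, respectively. Assume that*

- *$\{z\}\succ U_1\succ\dots\succ U_h$, and $|U_j|\ge s_{j+1}$ for $j<h$;*
- *$(10^j-4)w\le t_p-t_z\le(10^j+2)w$ for all $p\in U_j$;*
- *no other clock $z'$ has $t_{z'}\in[t_z,t_z+(10^h+2)w]$.*

*Then every $p\in U_h$ has a slot in $[t_z,t_z+k)$ on each of its edges $e_\nu$ with $\nu>(10^h+3)w$.*

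**Proof.** The first clock that $p\in U_j$ encounters is $z$. The midpoint of this encounter is $(t_p-t_z)/v_j$, which lies between $(10^j-4)w/3$ and $(10^j+2)w$. These ranges are disjoint and increase with $j$. So all of $U_j$ encounters $z$ before any packet of $U_{j+1}$ does, and all these encounters end by $(10^h+3)w$.

The packets of $U_1$ join $W_z$ because $s_1=1$. Once $U_j$ has joined, so does $U_{j+1}$, because $|U_j|\ge s_{j+1}$. Now apply Lemma 9. ◀

## 5 Delays in a random round

A packet of level $h$ in a wave spends about $3b_h$ time steps for every two edges of its path. To use this, we need early packets that outrank later ones, and the authority may rank the packets in the opposite order. Random private paths would shuffle the packets in time, but on a large time scale they add too much to the dilation. We therefore use them only on the smallest scale. On each larger scale, the shuffling is done by the waves of the previous one.

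Fix $\beta\in[0,1)$ and an integer $r\ge2$, and let $k$ be large. Put $B=\lceil k^\beta\rceil$, and let $m$ be the largest multiple of $3$ with $Bm^{2r+9}\le k$. Define
$$H=r+1,\qquad N=m^{r+4},\qquad \lambda=\lceil\log_2k\rceil+1,\qquad w_i=m^ik^6,\qquad \ell_i=10^Hw_{i+1}/3 .$$
All constants may depend on $r$ and $\beta$. Note that $m$ grows faster than every power of $\lambda$.

A *round* consists of the stages $0,1,\dots,r$, which every packet passes in this order. A *private* path is used by one packet only. All random choices below are independent.

In stage $0$, a packet draws a uniform *label* $a\in\{0,\dots,H\}$ and follows a private path of length $10^aw_1$.

Stage $i\ge1$ contains, for each $\sigma\in\{0,\dots,\lambda-1\}$, a family of $2^\sigma$ copies of $\Gamma(i+1,\ell_i)$. All copies are disjoint. A packet makes the following choices.

1. It draws a uniform $\sigma$ and a uniform copy in this family.
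2. It reaches that copy by a private path of uniform length in $\{1,\dots,w_0\}$.
3. It takes level $0$ with probability $m^{-i-2}$, and level $j\in\{1,\dots,i\}$ with probability $m^{j-i-1}$. With the remaining probability, which is at least $1/2$, it takes the top level $i+1$.
4. It draws a uniform label $a\in\{0,\dots,H\}$. If it has the top level, it leaves after the edge $e_\nu$ with $\nu=10^aw_{i+1}/3$. This index is a multiple of $b_{i+1}=m^i$.

We record four properties.

*Length.* The expected length of a route through stage $i\ge1$ is at most
$$w_0+O(\ell_i)\Big(m^{-i-2}+\sum_{j=1}^i\frac{m^{j-i-1}}{m^{j-1}}+m^{-i}\Big)=O(mw_0).$$
So a route through the whole round has expected length $O(mw_0)$.

*Locality.* Let $\Delta=w_0+3\ell_r+2k$ and $\Lambda=(r+1)^2\Delta=\Theta(w_{r+1})$. By Lemma 7, a packet finishes a stage within $\Delta$ steps, and its passage depends only on the packets that start this stage within $\Delta$ steps of it. Packets that start stage $i$ within $\Delta$ steps of each other have started the round within $(i+1)\Delta$ steps of each other.

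By induction on the stages, the following holds for every ranking. A packet finishes the round within $\Lambda$ steps, and its passage depends only on the packets that start the round within $\Lambda$ steps of it.

*Genericity.* Given the starting times of a stage, the copies and the levels, the input of a fixed copy is generic with probability $1-O(1/k)$. Indeed, a pair violates (G1) with probability $O(k^2/w_0)$. If (G1) holds, then a triple $p,q,u$ that violates (G2) has distinct levels. Let $q$ have the middle level. For a suitable $\xi\in(0,1)$, the function $f_q-\xi f_p-(1-\xi)f_u$ is constant. Hence $t_q$ is within $20k^2$ of $\xi t_p+(1-\xi)t_u$, which again has probability $O(k^2/w_0)$. There are $O(k^3)$ pairs and triples.

*Labels.* Let $U$ be a fixed set of at least $m$ packets, ordered by a global list. With probability at least $1/2$, it contains $\Omega(|U|)$ disjoint tuples $p_0\succ\dots\succ p_H$ in which $p_a$ has label $a$. To see this, split $U$ along the list into $H+1$ nearly equal parts. Then apply the Chernoff bound to the number of packets with label $a$ in part $a$.

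For the rest of this section, let $Q$ be the set of packets that use the round, ordered by a global list, and let $q=|Q|\ge N$. Let $S\subseteq Q$ be a set of packets that start the round within a time interval of length $\Lambda$.

Let $t(p)$ denote the time at which $p$ finishes a given stage. A tuple $p_0\succ\dots\succ p_H$ is a *$w$-chain* after this stage if, for some $\tau$,
$$t(p_a)\in\tau+10^aw+[0,w]\qquad\text{for } a=0,\dots,H.$$

We use the following elementary fact.

(4) A random variable in $[0,q]$ with mean at least $\mu q$ is at least $\mu q/2$ with probability at least $\mu/2$.

▶ **Lemma 11.** *For every constant $c$ there is a constant $c'$ with the following property. Let $1\le i\le r$, and fix an outcome of the earlier stages for which $S$ contains at least $q/\lambda^c$ disjoint $w_i$-chains after stage $i-1$. Then, with probability at least $\lambda^{-c'}$, the set $S$ contains at least $q/\lambda^{c'}$ disjoint $w_{i+1}$-chains after stage $i$, all of whose packets have waited at least $w_{i+1}/2$ steps in stage $i$.*

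**Proof.** Put $w=w_i$ and $h=i+1$. Group the given chains by $x=\lfloor\tau/w\rfloor$, and let $a_x$ be the number of chains in group $x$. Let $Q_x$ be the set of packets that start stage $i$ in $[xw,(x+10^H+6)w]$, and put $q_x=|Q_x|\ge a_x$. Then $\sum_xq_x=O(q)$, and there are $O(\Lambda/w)=O(m^{r+1-i})$ nonempty groups.

Call a group *good* if $a_x\ge m^{i+2}$ and $a_x\ge q_x/\lambda^{c+1}$. The other groups contain $O(m^{r+3}+q/\lambda^{c+1})$ chains in total. Since $q\ge m^{r+4}$, the good groups contain at least $q/(2\lambda^c)$ chains.

Fix a good group, and let $\alpha=\lfloor a_x/(H+1)\rfloor$. For $0\le j\le h$, sort the entries $p_j$ of its chains by decreasing priority. Let $A_j$ consist of those in positions $j\alpha+1,\dots,(j+1)\alpha$. In every position, the $j$-th sorted sequence outranks the $(j+1)$-st, because $p_j\succ p_{j+1}$ in every chain. Hence $A_0\succ\dots\succ A_h$.

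Choose $\sigma$ with $2^\sigma\le q_x/m^{i+2}<2^{\sigma+1}$, and fix one of the $2^\sigma$ copies in this family. A packet becomes a clock in this copy with probability $\rho=1/(\lambda2^\sigma m^{i+2})$. We have
$$1/\lambda\le q_x\rho<2/\lambda,\qquad \alpha\rho=\Omega(\lambda^{-c-2}).$$
With probability at least $\alpha\rho(1-\rho)^{q_x}\ge\alpha\rho/2$, exactly one packet $z$ of $Q_x$ is a clock in this copy, and $z\in A_0$. Condition on this event and on $z$. The choices of the other packets remain independent, and their probabilities for the levels $j\ge1$ do not decrease.

Let $U_j$ be the set of packets of $A_j$ that choose this copy and level $j$. For $1\le j\le i$, the size $|U_j|$ is binomial with mean at least $\alpha\rho m^{j+1}$. This exceeds $s_{j+1}<3m^j$ by a factor that tends to infinity. The mean of $|U_h|$ is at least $\alpha\rho m^{i+2}/2$. So, with probability $1-o(1)$, the input of the copy is generic and
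$$|U_j|\ge s_{j+1}\quad(1\le j<h),\qquad |U_h|\ge\alpha\rho m^{i+2}/4\ge m .$$

Every packet of $A_j$ that chooses this copy reaches it at a time in $xw+10^jw+[0,3w]$. Every packet that reaches it in $[t_z,t_z+(10^h+2)w]$ belongs to $Q_x$. Thus Corollary 10 applies, whatever the labels are.

A packet $p\in U_h$ with label $a$ leaves after $e_\nu$, where $\nu=10^aw_{i+1}/3>(10^h+3)w$. It therefore finishes the stage at a time in
$$t_z+10^aw_{i+1}+[1,k].$$
Since $v_h\ge2$, it has waited at least $t_z-f_p(\nu)\ge2\nu-(10^h+2)w\ge w_{i+1}/2$ steps. By the property of the labels, $U_h$ contains $\Omega(|U_h|)$ disjoint $w_{i+1}$-chains with conditional probability at least $1/2$.

Summing over the $2^\sigma$ copies, the group yields in expectation
$$\Omega\big(2^\sigma(\alpha\rho)^2m^{i+2}\big)=\Omega\big((\alpha\rho)^2q_x\big)=\Omega\big(a_x\lambda^{-2c-4}\big)$$
new chains. Chains from different groups or copies are disjoint. The expected total is $\Omega(q\lambda^{-3c-4})$, and (4) completes the proof. ◀

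▶ **Lemma 12.** *There is a constant $c$ such that the following holds for every global list and all starting times. If $|S|\ge N$ and $|Q|\le\lambda^4|S|$, then with probability at least $\lambda^{-c}$ the packets of $S$ wait at least $N\Lambda/\lambda^c$ steps in total during the round.*

**Proof.** Cut the starting interval of $S$ into $O(m^r)$ intervals of length $w_1$. Those with fewer than $m$ packets of $S$ contain $O(m^{r+1})\le|S|/2$ of these packets in total.

In each of the other intervals, every tuple $p_0\succ\dots\succ p_H$ with labels $0,\dots,H$ is a $w_1$-chain after stage $0$. By the property of the labels, the expected number of disjoint chains is $\Omega(|S|)=\Omega(q/\lambda^4)$.

Apply (4), and then apply Lemma 11 for $i=1,\dots,r$. With probability $\lambda^{-O(1)}$, at least $q\lambda^{-O(1)}$ packets of $S$ wait at least $w_{r+1}/2=\Omega(\Lambda)$ steps each. ◀

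## 6 Efficiency of priority lists

▶ **Theorem 13.** *Let $0\le\beta<1$ and $\varepsilon>0$. For all sufficiently large $k$, there is an acyclic network with unit capacities and unit transit times, together with $k$ prescribed paths of dilation $k\le D\le k^7$, with the following property. For every $\lceil k^\beta\rceil$-ranking and all release times, the average arrival time is at least*
$$k^{(1-\beta)/2-\varepsilon}D .$$
*For $\beta=0$, this is the bound $k^{1/2-\varepsilon}D$ for every global priority list.*

**Proof.** We use the parameters of Section 5 and choose $r$ at the end. Put
$$R=mBN,\qquad T=BN\Lambda .$$

*The instance.* Number the packets $0,\dots,k-1$. For $\gamma\in\{0,\dots,\lambda-1\}$, a *team of order $\gamma$* consists of all packets $p$ with a common value of $\lfloor p/2^\gamma\rfloor$. A *layer* contains a separate round for every team of every order. In a layer, each packet draws a uniform $\gamma$ and passes through the round of its team of order $\gamma$.

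The instance consists of $R$ layers in series, with independent choices. It is acyclic, and $D\ge w_1\ge k$.

The length of a path is a sum of $R$ independent terms in $[0,\Lambda]$. Its mean is $O(Rmw_0)=O(Bm^5\Lambda)$. By the Chernoff bound and a union bound over the packets, with probability $1-o(1)$,

(5) $D=O(Bm^5\Lambda)=O(Bm^{r+6}k^6)$, which is at most $k^7$ for large $k$.

*Plans.* We describe the decisions of the authority without reference to the random choices. A *plan* specifies release times in $\{0,\dots,kT\}$, the cut points of at most $Bk$ segments, and an order on these segments. A cut point is given by a packet, a layer and a position of at most $\Lambda$ within that layer. If the route through the layer is shorter, the cut is placed at its end.

There are $\exp(O(Bk\lambda))$ plans. On any outcome of the instance, every choice of the authority with average arrival time at most $T$ is described by a plan.

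Fix a plan. We bound the probability that its average arrival time is at most $T$. The times at which the packets start a layer depend only on the random choices in earlier layers. Call a layer *active* if at least $k/2$ packets start it before time $2T$.

*One active layer.* Condition on the earlier layers, and let $\kappa$ be the number of cut points that the plan places in this layer. Divide time into *blocks* $[x\Lambda,(x+1)\Lambda)$. A *cell* is the set of packets of one team that start the layer in one block. Its *neighborhood* is its union with the two adjacent cells of the same team. A cell is *heavy* if it has at least $2\lambda N$ packets.

There are $2BN$ blocks before time $2T$. Those with fewer than $2\lambda N$ packets contain at most $4\lambda BN^2=4\lambda Bm^{2r+8}\le k/4$ packets. So at least $k/4$ packets lie in heavy cells of the team of order $\lambda-1$, which consists of all packets.

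Every cell of positive order is the union of at most two cells of the next lower order, its *children*, and cells of order $0$ are not heavy. Each of these $k/4$ packets therefore lies in a non-heavy child of a heavy cell. A heavy cell accounts in this way for fewer than $4\lambda N$ packets. Hence there are at least $k/(16\lambda N)$ heavy cells.

The sizes of all neighborhoods sum to at most $3\lambda k$. Thus at most $3k/(2\lambda^2N)$ heavy cells have a neighborhood that is more than $\lambda^2$ times as large as the cell. Discard these, which leaves at least $k/(32\lambda N)$ heavy cells.

Among the remaining cells, at least $J=k/(96\lambda^2N)$ have the same order $\gamma$ and the same block index modulo $3$. Their neighborhoods are pairwise disjoint. We further discard those whose neighborhood contains a packet with a cut point in this layer. At least $J-\kappa$ cells remain.

Consider a remaining cell. Let $S$ be the set of its packets that choose the order $\gamma$, and let $Q$ be the set of packets of its neighborhood that do so. Call the cell *successful* if the packets of $S$ wait at least $N\Lambda/\lambda^c$ steps in total in this layer, with $c$ as in Lemma 12.

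By locality, success depends only on the choices of the packets in the neighborhood, and it can be decided as if only $Q$ used the round. So the successes of different cells are independent. Moreover, the ranking acts on $Q$ as a global list throughout this layer.

With probability at least $1/2$, the set $S$ contains at least a $1/(2\lambda)$ fraction of the cell. Then $|S|\ge N$ and $|Q|\le2\lambda^3|S|\le\lambda^4|S|$. By Lemma 12, the cell is successful with probability at least $\lambda^{-c}/2$. The number $Z$ of successful cells therefore satisfies

(6) $\mathbb E\big[e^{-Z}\mid\text{earlier layers}\big]\le\exp\big(-(J-\kappa)\lambda^{-c}/4\big)$.

*All layers.* Suppose that the average arrival time is at most $T$. Then at least $k/2$ packets arrive before time $2T$, so every layer is active. The total waiting time is at most $kT$, so there are at most $kT\lambda^c/(N\Lambda)=Bk\lambda^c$ successful cells in all layers together.

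The numbers $\kappa$ sum to at most $Bk$. We apply (6) layer by layer and then use Markov's inequality. The probability that all layers are active and at most $Bk\lambda^c$ cells are successful is at most
$$\exp\big(Bk\lambda^c-(RJ-Bk)\lambda^{-c}/4\big)=\exp\big(-\Omega(mBk\lambda^{-c-2})\big),$$
where we used $RJ=mBk/(96\lambda^2)$.

Since $m$ grows faster than every power of $\lambda$, this bound remains $o(1)$ after multiplication by the number of plans. Hence there is an instance that satisfies (5) and on which every choice of the authority has average arrival time greater than $T$. For this instance,
$$\frac TD=\Omega\Big(\frac{N}{m^5}\Big)=\Omega(m^{r-1})=\Omega\Big(k^{(1-\beta)\frac{r-1}{2r+9}}\Big).$$
Choosing $r$ large enough proves the theorem. ◀

▶ **Corollary 14.** *For every $\varepsilon>0$ and all large $k$, there are instances with $k$ packets on prescribed paths on which the best global list with the best release times is worse than the best local lists by a factor $\Omega(k^{1/2-\varepsilon})$. This holds both for the makespan and for the sum of arrival times. For $\varepsilon\le1/30$, every global list on these instances has makespan $\Omega((C+D)^{16/15})$.*

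**Proof.** Take $\beta=0$ in Theorem 13. Since $C\le k\le D$, Proposition 3 gives local lists under which every packet arrives by time $O(D)$. For the last claim, note that $k^{7/15}\ge D^{1/15}$. ◀

## A Proof of Lemma 7

By Corollary 6, the last slot of $p$ is smaller than $t_p+k$. So $p$ leaves by time $t_p+3\ell+k$, and packets that reach the gadget after this time cannot affect it.

Let $y_0=t_p-3\ell-2k$. It remains to compare the full run with the run in which all packets $q$ with $t_q<y_0$ are deleted. We may assume that at least one packet is deleted. We process both runs together, edge by edge and packet by packet, and we *mark* packets as follows.

- Initially, the deleted packets are marked.
- An unmarked packet that is being processed becomes marked if its phase is a slot taken by a marked packet in one of the runs.
- An unmarked packet also becomes marked if a marked packet is about to wait for it in one of the runs.

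An unmarked packet waits only for unmarked packets. By induction, it has the same phase in both runs.

Let $X$ consist of the copies, in both runs, of all marked packets. Initially $M(X)\le y_0+|X|$. Each marking adds two copies at the phase of a member of $X$, and members of $X$ wait only for members. Lemma 5 concerns only the phases of the members, so it applies to $X$. It gives
$$M(X)\le y_0+|X|\le y_0+2k=t_p-3\ell$$
throughout. Hence every marked packet has phase smaller than $t_p-3\ell$. The phase of $p$ is always at least $t_p-3\ell$. So $p$ is never marked, and it has the same slots in both runs. ◀
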